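# The independence of Radon cumulative distribution transforms and its application to counting blobs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Radon cumulative distribution transform (Radon-CDT) is used to turn image classification problems into linear ones. Existing guarantees concern classes obtained by deforming a mother image. They do not cover the synthetic experiment with which the transform was introduced, where one Gaussian blob is told apart from two independently placed blobs. Here we ask how far the transform can count. We show that for finite sums of polynomials times Gaussians, the only linear relations between Radon-CDTs come from translation and scaling. Every classification of such images that ignores position and size, including the number of blobs, is therefore linearly separable. The reason is that the underlying quantile functions are algebraically independent. We also study what one fixed bounded classifier can do. It can count equally bright, separated blobs up to any given number. When brightness is free, it can tell one blob from many, but never two from three.

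## I. Introduction

Counting bright spots is a basic task in microscopy, astronomy and optics. A point source is commonly modeled by a Gaussian blob, so the task is to find the number of components of a Gaussian mixture. This problem is also a benchmark for learning from distributions [3]. Closely related images, polynomials times Gaussians, arise as intensity patterns of laser modes and have been classified with transport-based transforms [4].

No linear transform makes the count linearly separable, because an image with several blobs is a convex combination of images with one. Kolouri, Park and Rohde [1] introduced the nonlinear Radon-CDT, building on the one-dimensional CDT [2]. They proved that it separates two classes, each generated from a mother image by a convex group of deformations. They illustrated it on images with one and with two Gaussian blobs. The two blobs move independently, however, and their class is not of the form in the theorem (see Section V-A). Why does the experiment work, and would it work for two blobs against three?

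Later work has extended the deformation model. Aldroubi, Li and Rohde [5] studied when it produces convex classes. The nearest subspace classifier of [6] is justified under the hypothesis that the span of each class avoids the others. Moosmüller and Cloninger [7] separated perturbed shifts and scalings with a related transform. Affine classes have been treated by nonlinear normalizations of the Radon-CDT [8], [9]. Arbitrary finite sets can be separated after a second nonlinear map, given by a universal kernel [10].

In this paper we find all linear relations among the Radon-CDTs of a dense family of images, which contains all Gaussian mixtures. This gives a necessary and sufficient condition for the linear separability of arbitrary translation- and scale-invariant classes in the family. Our result differs from those above in two ways: 1) the classes need not come from deformations or be convex in transform space, and 2) the transform is used without normalization or kernel, and no image in the family is exceptional.

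We note that the main step belongs to functional transcendence. It uses the invariant differential forms from Ax's proof of the functional Schanuel conjecture [12]. Our key lemma is a statement of Ax–Schanuel type for the Gaussian integral. General theorems of that type are due to Blázquez-Sanz, Casale, Freitag and Nagloo [13], and we claim no novelty for the technique. We prove the case we need directly. Its application to quantile functions appears to be new.

Section II fixes notation. Section III states the independence theorems and their consequences for separability, and Section IV treats sampled transforms. Section V returns to the experiment of [1] and studies fixed classifiers. We conclude in Section VI. The longer proofs are in the Appendix.

## II. Preliminaries

### A. The Radon-CDT

An image is a probability density $I$ on $\mathbb R^2$ with finite second moment. Put $e_\theta=(\cos\theta,\sin\theta)$. Let $\hat I(\cdot,\theta)$ be the density of $\mathbf x\cdot e_\theta$ under $I$, let $F_I(\cdot,\theta)$ be its distribution function, and let $Q_I(\cdot,\theta)$ be its quantile function. For a positive template $I_0$, the Radon-CDT is

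$$\tilde I(t,\theta)=\big(Q_I(F_{I_0}(t,\theta),\theta)-t\big)\sqrt{\hat I_0(t,\theta)}.$$

We let $\theta$ run over the whole circle with normalized measure. This lists each projection twice, since

$$Q_I(1-u,\theta+\pi)=-Q_I(u,\theta).\tag{1}$$

The substitution $u=F_{I_0}(t,\theta)$ identifies $\tilde I$, linearly and isometrically, with $Q_I-Q_{I_0}$ in

$$\mathcal H=L^2\big((0,1)\times[0,2\pi),\,du\,d\theta/2\pi\big).$$

We therefore work with $Q_I$, and our results hold for every template.

Two images have the same *shape* if one is obtained from the other by translation and scaling. Each image has a unique version $I^\circ$ of the same shape with mean zero and covariance of trace one. We call $I^\circ$ *normalized*. Then

$$Q_I=s_I\,Q_{I^\circ}+\mathbf b_I\cdot e_\theta,\qquad s_I>0,\quad \mathbf b_I\in\mathbb R^2.\tag{2}$$

### B. Images of Gaussian type

A probability density on $\mathbb R$ or $\mathbb R^2$ is of *Gaussian type* if it is a finite sum

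$$\sum_a P_a(\mathbf x)\,e^{-q_a(\mathbf x)}.$$

Here the $P_a$ are complex polynomials, and the $q_a$ are complex quadratic polynomials whose leading forms have positive definite real part. This includes Gaussian mixtures with arbitrary weights, centers and covariances, as well as intensities of finite superpositions of Gaussian beams. Integrating along lines shows that every projection of such an image is again of Gaussian type.

The number of components of a Gaussian mixture is well defined [11], and it depends only on the shape. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

### C. Linear separability

As in the proof in [1], two classes are *linearly separable* if their transforms have disjoint convex hulls. Equivalently, every finite training set drawn from them is strictly separated by a hyperplane.

A stronger requirement is that one *bounded classifier* $A(I)=\langle g,Q_I\rangle+b$, with $g\in\mathcal H$, works for the entire classes. It has *margin* $\gamma$ if $\|g\|=1$, $A\ge\gamma$ on one class, and $A\le-\gamma$ on the other. Below, $c$ and $C$ denote positive absolute constants unless stated otherwise.

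## III. The independence of Radon-CDTs

### A. Independence properties

Two densities on the line are *affine copies* if their quantile functions satisfy $t_2=at_1+b$ with $a>0$. For densities of Gaussian type, this is the only source of algebraic relations.

**Theorem 1 (One projection).** *Let $p_1,\dots,p_n$ be densities of Gaussian type on $\mathbb R$, no two of which are affine copies, and let $t_1,\dots,t_n$ be their quantile functions. Then $u,t_1(u),\dots,t_n(u)$ are algebraically independent over $\mathbb C$ on every subinterval of $(0,1)$.*

For a proof, see Appendices A and B.

Images of different shapes can have projections that are affine copies at every angle. Two Gaussians with nonproportional covariances are an example. Their dependence on the angle still tells them apart.

**Theorem 2 (All projections).** *As $I$ ranges over the normalized images of Gaussian type, the functions $Q_I$, together with $\cos\theta$ and $\sin\theta$, are linearly independent in $\mathcal H$.*

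For a proof, see Appendix C. Thus every linear relation among the $Q_I$ of Gaussian type follows from (2).

### B. Linear separability in the Radon-CDT space

**Corollary 3 (Separability).** *Two classes of images of Gaussian type are linearly separable whenever they have no shape in common. In particular, two classes invariant under translation and scaling are linearly separable if and only if they are disjoint.*

Indeed, Theorem 2 lets us define a linear functional on the span of all the transforms by prescribing its values. Assign $+1$ to the normalized shapes of the first class, $-1$ to all other normalized shapes, and $0$ to $\cos\theta$ and $\sin\theta$. By (2), the functional is positive on the first class and negative on the second, so their convex hulls are disjoint.

It is useful to consider some examples.

- **Counting.** For $k\ne\ell$, mixtures of $k$ Gaussians and mixtures of $\ell$ Gaussians are linearly separable, whatever their positions, brightnesses, widths and orientations. So are the mixtures with an even and with an odd number of components.
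- **Rotations and affine maps.** The affine orbits of two affinely inequivalent images of Gaussian type are linearly separable, although the transform does not linearize rotations.
- **Subspace classifiers.** The transform of a test image of Gaussian type lies in the span of finitely many training transforms of Gaussian type only if its shape occurs among them.

Counting fails for point sources. Place masses $\frac13,\frac23$ at $-2\mathbf v,\mathbf 0$ in one measure, and masses $\frac23,\frac13$ at $\mathbf 0,2\mathbf v$ in another. The average of their transforms is the transform of three equal masses at $-\mathbf v,\mathbf 0,\mathbf v$. By Corollary 3, any Gaussian blur destroys this relation.

Smoothness and rapid decay are not enough either. Let $\psi\ne0$ be odd, smooth and compactly supported, and put $z=\Phi^{-1}(u)$. For small $\epsilon$, the functions $z\pm\epsilon\psi(z)$ are quantile functions of even densities $\varphi+h_\pm$. The $h_\pm$ are smooth, have a fixed compact support, and tend to zero in $C^2$ with $\epsilon$. Their inverse Abel transforms are smooth, compactly supported and uniformly small. Adding these to the standard planar Gaussian gives two positive images, of other shapes, whose midpoint in transform space is the Gaussian. Other straight segments in transform space are constructed in [17].

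## IV. Numerical implementation

In practice the transform is sampled at finitely many angles and quantile levels. For counting, a single angle suffices.

Consider $N$ Gaussian mixtures with $M$ components in total. Call an angle *admissible* if the components within each mixture have distinct projections at that angle. All but finitely many angles are admissible.

**Proposition 4 (Sampling).** *Fix an admissible angle $\theta$, and represent each mixture by the vector $(Q_I(u_j,\theta))_{j=1}^m$. Every two-class labeling that depends only on the number of components is linearly separable in each of these cases:*

*i) $m=N+1$, and $(u_1,\dots,u_m)$ lies outside a null set;*

*ii) $m\ge2^{CM^2}$, and the $u_j\in(0,1)$ are arbitrary distinct levels.*

For a proof, see Appendix D. The bound in ii) is large, but it does not depend on the parameters of the mixtures.

## V. Results

The results in this section are analytical. We report no numerical experiments.

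### A. The Radon-CDT representation

Averages in transform space are used in [1] to model images. By Theorem 2, a finite average of transforms of Gaussian type, with positive weights, determines the set of shapes that were averaged. It is itself the transform of an image of Gaussian type only when all the shapes coincide.

In particular, the two-blob class of [1] contains many shapes and so is not convex in transform space. It cannot be the orbit of a convex group, because such orbits are convex.

On the line, a Wasserstein barycenter is obtained by averaging quantile functions. Barycenters are known not to preserve Gaussian mixtures in general [16]. Theorem 1 gives the exact statement: a barycenter, with positive weights, of finitely many nondegenerate Gaussian mixtures on the line is such a mixture if and only if they are all affine copies of one another.

### B. Synthetic example

From now on, blobs are isotropic with a common width $\sigma$, as in [1]. Let $\mathbb B_k$ be the class of images

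$$I(\mathbf x)=\sum_{a=1}^k\frac{w_a}{2\pi\sigma^2}\,e^{-|\mathbf x-\boldsymbol\mu_a|^2/2\sigma^2},\qquad w_a>0,\quad\sum_a w_a=1,$$

with distinct centers $\boldsymbol\mu_a$. One explicit classifier separates one blob from many:

$$\big\langle \operatorname{sign}(u-\tfrac12),\,Q_I\big\rangle\ \ge\ \sigma\sqrt{2/\pi},\qquad\text{with equality if and only if } k=1.\tag{3}$$

To see this, fix an angle. The integral over $u$ is the mean absolute deviation of the projection from its median. The projection is the law of $\sigma Z+X$, where $Z$ is standard normal and $X$ is an independent random projected center. We have $\mathbb E|\sigma Z+y|>\sigma\sqrt{2/\pi}$ for $y\ne0$, and $X$ is nonconstant at almost every angle when $k\ge2$. This proves (3) and explains the experiment in [1].

### C. Counting with a fixed classifier

Suppose first that the blobs are equally bright, so that $w_a=1/k$.

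**Theorem 5 (Equal brightness).** *Let $K\ge2$ and $\delta>0$. Consider the images with at most $K$ equally bright blobs, whose centers lie anywhere in the plane at mutual distances at least $\delta$. There is one $g\in\mathcal H$ such that, for each $k<K$, a threshold on $\langle g,Q_I\rangle$ separates the images with at most $k$ blobs from those with more. The margin is at least*

$$\sigma K^{-C}\exp(-CK^6\sigma^2/\delta^2).$$

For a proof, see Appendix E. The margin is polynomial in $1/K$ once $\delta\ge K^3\sigma$.

The classifier reads the count from the tail of the transform. For $\sigma=1$, define $Y$ by $1-\Phi(Y(v))=e^{-v}$, and put

$$T_I(v)=\frac1{2\pi}\int_0^{2\pi}\big[Q_I(1-e^{-4v},\theta)-Q_I(1-e^{-v},\theta)\big]\,d\theta .$$

This is linear in $Q_I$. The proof shows that for any $k$ equally bright blobs at distinct centers,

$$\log k=\lim_{v\to\infty}\sqrt{8v}\,\big(T_I(v)-Y(4v)+Y(v)\big).\tag{4}$$

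With free brightness the answer changes.

**Theorem 6 (Free brightness).** *Let $2\le k<\ell$, and restrict all centers to a fixed nonempty open set. If a bounded classifier satisfies $A\le0$ on $\mathbb B_k$ and $A\ge0$ on $\mathbb B_\ell$, then it vanishes on all of $\mathbb B_k$ and on some images of $\mathbb B_\ell$.*

For a proof, see Appendix F. So no bounded classifier separates these classes, even if one of the two inequalities is allowed to be weak, as it is in (3).

## VI. Summary and discussion

We asked how far the Radon-CDT can count. In the sense of separability used in [1], it counts without limit, and it separates any two disjoint classes of Gaussian type that ignore position and size. The reason is a transcendence property of quantile functions, so no convex deformation group is needed.

Separating every training set is weaker than having one classifier for the whole problem, and Theorem 6 shows that the gap is real. A fixed bounded classifier can count equally bright, separated blobs. With free brightness it distinguishes only one from many.

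Theorem 2 gives no estimate of the margin, and we do not claim that the margin in Theorem 5 is optimal. Theorem 6 relies on arbitrarily faint blobs. We do not know whether a fixed classifier can count when brightness varies freely above a positive lower bound and the centers stay apart.

## Appendix

### A. A lemma on Gaussian integrals

Let $\mathcal M$ be the field of meromorphic functions on a disc in the complex $u$-plane. Let $\Omega$ be its $\mathcal M$-vector space of Kähler differentials over $\mathbb C$. Functions $f_1,\dots,f_n\in\mathcal M$ are algebraically independent over $\mathbb C$ if and only if $df_1,\dots,df_n$ are linearly independent over $\mathcal M$ [18, Theorem 16.14]. The symbol $df$ is algebraic, and in general it differs from $f'\,du$.

Let $\iota$ be contraction with $d/du$, so that $\iota(df)=f'$. The Lie derivative $\mathcal L=\iota d+d\iota$ satisfies $\mathcal L(f\xi)=f'\xi+f\mathcal L\xi$. We use two facts.

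(a) *Forms in $\ker\mathcal L$ that are linearly dependent over $\mathcal M$ are linearly dependent over $\mathbb C$.* Take a shortest relation, with one coefficient equal to $1$. Applying $\mathcal L$ gives a shorter relation, so all coefficients have derivative zero.

(b) *If $f$ is holomorphic and $d(e^f)=e^f\,df$, then $f$ is constant.* The identity makes $f$ and $e^f$ algebraically dependent. If $f$ were nonconstant, its image would be open and the exponential would be an algebraic function.

Put $G(x)=\int_0^xe^{-s^2/2}\,ds$. For holomorphic functions $x_\alpha$, write $E_\alpha=e^{-x_\alpha^2/2}$, $G_\alpha=G(x_\alpha)$, and

$$\omega_\alpha=\frac{dE_\alpha}{E_\alpha}+x_\alpha\,dx_\alpha,\qquad \eta_\alpha=dG_\alpha-E_\alpha\,dx_\alpha-G_\alpha\,\omega_\alpha .$$

**Lemma.** *Let $x_\alpha$ be finitely many nonconstant holomorphic functions with $x_\alpha\neq\pm x_\beta$ for $\alpha\ne\beta$. Then the $\eta_\alpha$ are linearly independent over $\mathcal M$ modulo the $\mathcal M$-span of the $\omega_\alpha$.*

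*Proof.* The chain rule gives $\iota\omega_\alpha=\iota\eta_\alpha=0$. Since $dE_\alpha\wedge dx_\alpha=E_\alpha\,\omega_\alpha\wedge dx_\alpha$, we also have

$$d\omega_\alpha=0,\qquad d\eta_\alpha=\omega_\alpha\wedge\eta_\alpha .\tag{5}$$

Hence all these forms lie in $\ker\mathcal L$. By (b), $\omega_\alpha\ne0$, and $\omega_\alpha=\omega_\gamma$ only if $x_\alpha^2-x_\gamma^2$ is constant.

Let $W$ be the complex span of the $\omega_\alpha$. Choose a maximal family $(\eta_\gamma)_{\gamma\in\Gamma}$ that is linearly independent over $\mathbb C$ modulo $W$. By (a), this family and a basis of $W$ are together independent over $\mathcal M$. It remains to show that $\Gamma$ contains every index.

Suppose that $\alpha\notin\Gamma$. Then

$$\eta_\alpha=\sum_{\gamma\in\Gamma}b_\gamma\eta_\gamma+\omega^*,\qquad b_\gamma\in\mathbb C,\quad\omega^*\in W.$$

Applying $d$ and using (5) gives

$$\sum_{\gamma\in\Gamma}b_\gamma(\omega_\alpha-\omega_\gamma)\wedge\eta_\gamma+\omega_\alpha\wedge\omega^*=0 .$$

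By the independence just noted, each term vanishes separately. So $\omega_\gamma=\omega_\alpha$ whenever $b_\gamma\ne0$, and by (a) the form $\omega^*$ is a constant multiple of $\omega_\alpha$. After renaming constants, we have a relation

$$\sum_{\gamma\in S}b_\gamma\eta_\gamma=b_0\,\omega_\alpha ,\tag{6}$$

where $\alpha\in S$, and where $b_\gamma\ne0$ and $\omega_\gamma=\omega_\alpha$ for all $\gamma\in S$.

Put $q=x_\alpha^2/2$. For $\gamma\in S$ there are constants $\kappa_\gamma$ with

$$x_\gamma^2=2(q-\kappa_\gamma),\qquad E_\gamma=e^{\kappa_\gamma}E_\alpha,\qquad dx_\gamma=dq/x_\gamma .$$

The $\kappa_\gamma$ are distinct by hypothesis. Let $y=(b_0+\sum_{S} b_\gamma G_\gamma)/E_\alpha$. Dividing (6) by $E_\alpha$ gives

$$dy=\Big(y+\sum_{\gamma\in S}\frac{b_\gamma e^{\kappa_\gamma}}{x_\gamma}\Big)\,dq .$$

Thus $y$ is algebraic over $\mathbb C(q)$. Apply $\iota$ and use $q$ as a local coordinate. Then $y$ is a branch of an algebraic function satisfying

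$$\frac{dy}{dq}-y=\sum_{\gamma\in S}\frac{b_\gamma e^{\kappa_\gamma}}{\sqrt{2(q-\kappa_\gamma)}} ,$$

with suitable branches of the square roots.

Continue this identity along a loop that avoids the singularities of $y$, winds once around $\kappa_\alpha=0$, and winds around no other $\kappa_\gamma$. Only the term $\gamma=\alpha$ on the right changes sign. The difference $y_1$ between the two branches of $y$ is algebraic and satisfies $dy_1/dq-y_1=2b_\alpha/x$, where $x=x_\alpha$. Since $q=x^2/2$, this reads

$$\frac{d}{dx}\big(y_1e^{-x^2/2}\big)=2b_\alpha e^{-x^2/2}.$$

This contradicts Liouville's theorem that $e^{-x^2/2}$ has no elementary antiderivative [14]. ∎

### B. Algebraic independence of quantile functions

*Proof of Theorem 1.* Each $p_i$ is entire and nonnegative on $\mathbb R$, so its distribution function $F_i$ is entire and strictly increasing. In the given subinterval, choose $u_0$ with $p_i(t_i(u_0))>0$ for all $i$. All the $t_i$ extend holomorphically to a disc around $u_0$, on which we define $\mathcal M$.

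Complete the squares in the exponents of $p_i$ and merge equal exponentials. Integration by parts then gives

$$F_i(t)=k_i+\sum_a\Big[w_{ia}G(x_{ia})+R_{ia}(x_{ia})e^{-x_{ia}^2/2}\Big].\tag{7}$$

Here $k_i$ and $w_{ia}$ are constants and the $R_{ia}$ are polynomials. The $x_{ia}$ are nonconstant complex affine functions of $t$, with $x_{ia}\ne\pm x_{ib}$ for $a\ne b$. For each $i$, some $w_{ia}$ is nonzero, since otherwise $F_i$ would have the same limit at $+\infty$ and $-\infty$.

Substitute $t=t_i(u)$ in $x_{ia}$. Suppose that $x_{ia}=\pm x_{jb}$ with $i\ne j$. Then $t_j=\lambda t_i+\nu$ near $u_0$. Both functions are real and increasing on the real axis, so $\lambda>0$ and $\nu\in\mathbb R$. Hence $F_i(t)=F_j(\lambda t+\nu)$ on an interval, and so everywhere. This was excluded. The Lemma therefore applies to the whole family $(x_{ia})$.

Let $\equiv$ denote equality modulo the $\mathcal M$-span of the $\omega_{ia}$. We have

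$$dE_{ia}\equiv-x_{ia}E_{ia}\,dx_{ia},\qquad dG_{ia}\equiv E_{ia}\,dx_{ia}+\eta_{ia}.$$

Applying $d$ to $u=F_i(t_i)$ and using (7) yields

$$du-p_i(t_i)\,dt_i\equiv\sum_aw_{ia}\eta_{ia}.\tag{8}$$

Now suppose that $\lambda_0\,du+\sum_{i\ge1}\lambda_i\,p_i(t_i)\,dt_i=0$, with coefficients in $\mathcal M$. Since $p_i(t_i)t_i'=1$, applying $\iota$ gives $\lambda_0=-\sum_{i\ge1}\lambda_i$. Hence $\sum_{i\ge1}\lambda_i\,(du-p_i(t_i)\,dt_i)=0$.

By (8) and the Lemma, $\lambda_iw_{ia}=0$ for all $i\ge1$ and all $a$. So every $\lambda_i$ vanishes, including $\lambda_0$. Thus $du,dt_1,\dots,dt_n$ are linearly independent over $\mathcal M$, which proves the theorem. ∎

### C. Linear independence of Radon-CDTs

*Proof of Theorem 2.* Let $I_1,\dots,I_n$ be distinct normalized images of Gaussian type, and suppose that

$$\sum_ic_iQ_{I_i}+\mathbf b\cdot e_\theta=0 .$$

The images have mean zero, so integration in $u$ gives $\mathbf b=0$.

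Let $\Sigma_i$ be the covariance of $I_i$, and put

$$s_i(\theta)=\sqrt{e_\theta^T\Sigma_ie_\theta},\qquad Z_i=Q_{I_i}/s_i .$$

The projections of $I_i$ and $I_j$ at the angle $\theta$ are affine copies exactly when $Z_i(\cdot,\theta)=Z_j(\cdot,\theta)$. In terms of the characteristic functions $\chi_i$ of the images, this says that

$$\chi_i\big(\tau e_\theta/s_i(\theta)\big)=\chi_j\big(\tau e_\theta/s_j(\theta)\big)\quad\text{for all }\tau\in\mathbb R .$$

For fixed $\tau$, both sides are real-analytic on the circle. So the equality holds either at every angle or at only finitely many. Write $i\sim j$ in the first case.

At almost every angle, Theorem 1 applies to one representative of each equivalence class $S$. It gives

$$\sum_{i\in S}c_is_i(\theta)=0,\tag{9}$$

and this extends to all angles by continuity.

Within a class the $\Sigma_i$ are distinct. Otherwise two of the $Q_{I_i}$ would be equal, and so would the images, by injectivity of the Radon transform. The $\Sigma_i$ have trace one, so they are pairwise nonproportional.

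Put $\zeta=\tan\theta$ for $|\theta|<\pi/2$. Then (9) becomes $\sum_{i\in S}c_i\sqrt{\pi_i(\zeta)}=0$, where the $\pi_i$ are pairwise nonproportional real quadratics with nonreal roots. No two share a root. Continuation around a root of $\pi_i$ changes the sign of the $i$th term alone, so $c_i=0$. ∎

### D. Sampled transforms

*Proof of Proposition 4.* Choose one projection from each class of affine copies. Let their distribution functions be $F_1,\dots,F_n$ and their quantile functions be $t_1,\dots,t_n$, where $n\le N$. By admissibility, mixtures with different numbers of components belong to different classes. As in Corollary 3, it suffices to show that the sampled versions of $1,t_1,\dots,t_n$ are linearly independent.

These functions are real-analytic on $(0,1)$ and are linearly independent by Theorem 1. Their determinant at $n+1$ levels is therefore a nonzero analytic function of the levels. This proves i).

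For ii), a nontrivial combination $b+\sum_ic_it_i(u)$ has isolated zeros. They correspond bijectively to the solutions $(y_1,\dots,y_n)\in\mathbb R^n$ of

$$F_1(y_1)=\dots=F_n(y_n),\qquad b+\sum_ic_iy_i=0,$$

and these solutions are isolated as well. The Gaussian densities and distribution functions of the components form a Pfaffian chain on $\mathbb R^n$ of degree two and length $r\le2M$. The equations are linear in the $y_i$ and the members of this chain.

By Khovanskii's bound [15, Section 3], the solution set of such a system has at most $2^{r(r-1)/2}(Cn)^{n+r}$ connected components. Since $n\le M$, this is less than $2^{CM^2}$ after enlarging $C$. So the combination cannot vanish at all the sampled levels. ∎

### E. Equally bright blobs

*Proof of Theorem 5 and (4).* By scaling, take $\sigma=1$. Write $\bar\Phi=1-\Phi$. We use the following standard properties of the normal tail:

- $Y'=\bar\Phi(Y)/\varphi(Y)$ is positive and decreasing;
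- $Y(v)\sim\sqrt{2v}$ and $Y'(v)\sim1/\sqrt{2v}$ as $v\to\infty$;
- $\bar\Phi(y+\Delta)\le e^{-y\Delta}\bar\Phi(y)$ for $y,\Delta\ge0$.

Let $v\ge2\log K$ be larger than a suitable absolute constant. Fix $\theta$, and put

$$h(\theta)=\max_a\boldsymbol\mu_a\cdot e_\theta,\qquad \Delta_a=h(\theta)-\boldsymbol\mu_a\cdot e_\theta,\qquad y=Q_I(1-e^{-v},\theta)-h(\theta).$$

Then $\sum_a\bar\Phi(y+\Delta_a)=ke^{-v}$. Equivalently,

$$y=Y(v-\log k+\log S),\qquad S=\sum_a\frac{\bar\Phi(y+\Delta_a)}{\bar\Phi(y)}\ge1 .$$

In particular $y\ge Y(v/2)\ge c\sqrt v$, and so

$$\log S\le S-1\le\sum_{a<b}\exp\big(-c\sqrt v\,|(\boldsymbol\mu_a-\boldsymbol\mu_b)\cdot e_\theta|\big).$$

The angular mean of $e^{-\rho|\cos\theta|}$ is at most $1/\rho$. Hence the angular mean of $\log S$ is at most $CK^2/(\delta\sqrt v)$. Moreover,

$$0\le y-Y(v-\log k)\le Y'(v/2)\log S .$$

Apply this at $v$ and at $4v$. The term $h(\theta)$ cancels, and we obtain

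$$|T_I(v)-\tau_k(v)|\le\frac{CK^2}{\delta v},\qquad \tau_k(v)=Y(4v-\log k)-Y(v-\log k).\tag{10}$$

Next,

$$\tau_k(v)-\tau_1(v)=\int_0^{\log k}\big[Y'(v-s)-Y'(4v-s)\big]\,ds .$$

For fixed $k$, the integrand is uniformly asymptotic to $1/\sqrt{8v}$. Together with (10), this proves (4).

For $0\le s\le\log K$, the integrand is at least $Y'(v)-Y'(3v)\ge c/\sqrt v$. Therefore

$$\tau_{k+1}(v)-\tau_k(v)\ge\frac{c}{K\sqrt v}\qquad(k<K).$$

Take $V=C_1(\log K+K^6/\delta^2)$, with $C_1$ a large absolute constant. For $v\in[V,V+1]$, the error in (10) is at most a quarter of this lower bound. The values of

$$L(Q_I)=\int_V^{V+1}T_I(v)\,dv$$

for successive $k$ thus lie in ordered intervals, with gaps at least $c/(K\sqrt V)$.

The substitution $du=e^{-v}dv$ and the Cauchy–Schwarz inequality show that $L$ has norm at most $Ce^{2V}$ on $\mathcal H$. The margin is therefore at least $ce^{-2V}/(K\sqrt V)$, which gives the stated bound. ∎

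### F. Blobs of arbitrary brightness

*Proof of Theorem 6.* Take $\sigma=1$, and translate so that the allowed set of centers contains the disc $|\boldsymbol\mu|<r$. We have $\|Q_I-Q_J\|\le W_2(I,J)$, where $W_2$ is the Wasserstein distance. So $A$ is continuous in the weights and centers.

Adding a faint blob shows that $\mathbb B_j$ lies in the closure of $\mathbb B_{j+1}$. Hence $A\ge0$ on $\mathbb B_k$, and so $A=0$ there. By continuity, $A=0$ on $\mathbb B_2$ and $\mathbb B_1$ as well.

Use the variable $z=\Phi^{-1}(u)$. The single blob at the origin has transform $z$, so

$$A(I)=\langle g,\,Q_I-z\rangle .$$

Consider a blob of weight $1-w$ at the origin and a blob of weight $w$ at $\boldsymbol\mu$, where $0<|\boldsymbol\mu|<r$. Put $m=\boldsymbol\mu\cdot e_\theta$. The transform $Q_w$ lies between $z$ and $z+m$, and it satisfies

$$\Phi(Q_w)-\Phi(z)=w\big(\Phi(Q_w)-\Phi(Q_w-m)\big).$$

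By the mean value theorem, $|Q_w-z|/w\le re^{2r(|z|+r)}$, and this bound belongs to $\mathcal H$. By dominated convergence, as $w\to0$,

$$\frac{Q_w-z}{w}\longrightarrow\frac{\Phi(z)-\Phi(z-m)}{\varphi(z)}=\int_0^me^{sz-s^2/2}\,ds=\sum_{n\ge0}\frac{m^{n+1}}{(n+1)!}\,H_n(z)$$

in $\mathcal H$. Here $H_n$ is the monic Hermite polynomial, of norm $\sqrt{n!}$, so the series converges absolutely in $\mathcal H$. Since $A=0$ on $\mathbb B_2$, the limit is orthogonal to $g$.

Average over $\boldsymbol\mu$ on the circle of radius $\rho<r$. The mean of $m^{n+1}$ is zero for even $n$, and it is a positive constant times $\rho^{n+1}$ for odd $n$. We obtain a power series in $\rho$ that vanishes on $(0,r)$. Hence $\langle g,H_n\rangle=0$ for every odd $n$. By completeness of the Hermite polynomials, $g$ is orthogonal to every odd function of $z$ in $\mathcal H$ that does not depend on $\theta$.

Finally, take any $J\in\mathbb B_\ell$ with centers in the disc. All rotations of $J$ about the origin belong to the class. The mean of their transforms does not depend on $\theta$, and it is odd in $z$ by (1). The mean of $A$ over these rotations is therefore zero. Since $A$ is continuous and nonnegative on them, $A(J)=0$. ∎
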